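\documentclass[final]{elsarticle}
\usepackage{a4}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\Reg}{\mathcal{H}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Near}{Near}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\begin{frontmatter}

\title{Constrained Bayesian Optimization of Every Closed-Form Hybrid Model at the Parametric Rate using Joint Quantile Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
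A hybrid model composes known objective and constraint functions with an expensive vector-valued black box. Under a Mat\'ern prior of smoothness $\nu$ in dimension $d$, existing guarantees call for about $\varepsilon^{-2-d/\nu}$ noisy evaluations to solve such a model to accuracy $\varepsilon$. We prove that $1+\sigma^2/\varepsilon^2$ evaluations suffice up to logarithmic factors, where $\sigma$ is the noise level, whenever the known functions are continuous and have a closed form (precisely, are definable in an o-minimal structure). Solving the problem globally is thus almost as cheap as measuring one value of the black box. Accuracy is measured by backward error. The result holds for every $d$, every $\nu>0$ and any number of outputs, on continuous domains, and for inequality and equality constraints, with no constraint qualification and no condition on the set of optimizers. It is attained by a joint version of the upper quantile bound method of Lu and Paulson. It gives $\tilde{\mathcal O}(\sqrt T)$ regret and constraint violation for Lipschitz models, stretched-exponential convergence without noise, and infeasibility detection at the same cost. For least-squares problems with an exact fit the regret is polylogarithmic, and we exhibit one on which every method that observes only the objective has regret $\Omega(\sqrt T)$. The main tool is a new theorem on Gaussian fields: if the graph of the field misses a definable set, then it comes close to that set in only polylogarithmically many places.
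\end{abstract}

\begin{keyword}
Constrained Bayesian optimization \sep Hybrid modeling \sep Sample complexity \sep Gaussian random fields \sep O-minimal geometry
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Many engineering design problems involve a model that is only partly known. Balance equations, costs and specifications are written down explicitly, while a few quantities, such as yields or simulator outputs, must be obtained from expensive and noisy experiments. These \emph{hybrid} or \emph{grey-box} models lead to objective and constraint functions of the form $g_i(x,h(x))$, with $g_i$ known and $h$ unknown.

Bayesian optimization (BO) of composite functions places a Gaussian process (GP) prior on $h$ and propagates it through the $g_i$ \cite{AF19,PL22}. In experiments it often beats black-box BO by orders of magnitude \cite{AF19,LP23,Cramer26}. Lu and Paulson \cite{LP23} gave regret and violation bounds for the constrained problem with their constrained upper quantile bound (CUQB) method. After $T$ evaluations the bounds are $\tilde{\mathcal O}(\sqrt{T\gamma_T})$, where $\gamma_T$ is the maximum information gain, exactly as for black-box GP-UCB \cite{Srinivas10}. Later analyses of nested models and function networks are also governed by $\gamma_T$ \cite{Xu23nested,Kudva25}, and \cite{Baum26} treats black boxes with finitely many linear parameters.

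For a Mat\'ern kernel of smoothness $\nu$ in dimension $d$, one has $\gamma_T=\tilde{\mathcal O}(T^{d/(2\nu+d)})$ \cite{Vakili21,Iwazaki25}. Accuracy $\varepsilon$ is then guaranteed after about $\varepsilon^{-2-d/\nu}$ evaluations, which is the cost of learning $h$ everywhere. For the kernel and the largest dimension used in \cite{LP23} ($\nu=3/2$, $d=10$), this is $\varepsilon^{-26/3}$. These bounds explain neither the observed speed nor the benefit of observing $h$. Ye et al.\ \cite{Ye26} recently identified cases in which there is no benefit, and found large empirical gains for outer functions such as $y\mapsto y^2$.

Better rates are known for unconstrained maximization of a single GP. Regret $\tilde{\mathcal O}(\sqrt T)$ was proved in one dimension for smooth priors \cite{Scarlett18} and Brownian motion \cite{WTS22}, then in every dimension when $2\nu+d\le\nu^2$ \cite{Iwazaki25}, and most recently when $\nu>2$ \cite{TI26}. Without noise, faster than polynomial convergence is known for smooth priors \cite{dFSZ12} and Brownian motion \cite{GVM18}. These proofs use either quadratic behavior near a unique maximizer or special properties of Brownian motion. Neither is available for a general hybrid model. An equality constraint cuts out a random level set, which can be a fractal when $\nu<1$. The optimizers may form a continuum, constraint qualifications may fail, and for $\nu\le2$ the black box has no second derivatives.

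In this paper, we show that none of these features affects the rate, provided that the known functions have a closed form. A joint upper quantile bound (JUQB) method solves every such problem to backward error $\varepsilon$, or detects that it is infeasible, with $\tilde{\mathcal O}(1+\sigma^2/\varepsilon^2)$ evaluations at noise level $\sigma\ge0$ (Theorem~\ref{thm:main}). The dimension, the smoothness and the number of outputs enter only through constants and powers of logarithms. For closed-form models this removes $\gamma_T$ from the regret, violation and infeasibility bounds of \cite{LP23}. It also covers continuous domains and equality constraints, both of which are left open there. Finally, we prove that observing $h$ instead of the objective can reduce regret from order $\sqrt T$ to a power of $\log T$, even if both methods know the model and the prior (Theorem~\ref{thm:lower}).

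The analysis rests on a bound for the number of places at which the graph of a Gaussian field can approach a definable set without touching it (Theorem~\ref{thm:near}). Its proof combines three classical ideas. The first is Vitushkin's method of counting boxes by projections, developed for tame sets by Yomdin and Comte \cite{YC04}, together with stratification by tangent direction as in \cite{Kurdyka92}. We carry this out in an anisotropic geometry on the space of Taylor polynomials. The second is the moment method for local times based on local nondeterminism \cite{Pitt78}. The third is a perturbation argument in the spirit of the isolation lemmas of smoothed analysis \cite{BV06}. Qualitative transversality theorems for smooth Gaussian fields are known \cite{LS19}; Theorem~\ref{thm:near} is quantitative and also applies to rough fields.

Section~\ref{sec:problem} states the problem and recalls CUQB. Section~\ref{sec:juqb} defines JUQB, Section~\ref{sec:theory} presents the results, and Section~\ref{sec:conclusions} concludes. The proofs are collected in the appendices.

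\section{Constrained Bayesian Optimization of Hybrid Models}
\label{sec:problem}

\subsection{Problem formulation}

Let $\X\subset[0,1]^d$ be compact and nonempty, and let $g_0,\dots,g_n:\X\times\R^m\to\R$ be known continuous functions. With $f_i(x)=g_i(x,h(x))$, the problem is
\begin{align}\label{eq:problem}
f_0^\star=\max_{x\in\X}\{f_0(x): f_i(x)\ge0,\ i=1,\dots,n\}.
\end{align}
An equality is written as two inequalities. We set $\max\emptyset=-\infty$ and $\inf\emptyset=+\infty$, so $f_0^\star=-\infty$ if the problem is infeasible. The constraints define the known closed set
\begin{align*}
F=\{(x,y)\in\X\times\R^m: g_i(x,y)\ge0,\ i=1,\dots,n\}.
\end{align*}
For vectors, $|\cdot|$ is the maximum norm and $\|\cdot\|_2$ is the Euclidean norm.

The black box $h:\R^d\to\R^m$ is drawn from a GP with continuous paths. A query $x_t\in\X$ returns $y_t=h(x_t)+\sigma Z_t$, where $\sigma\ge0$ and the $Z_t\sim\mathcal N(0,I_m)$ are independent of each other and of $h$. After $t$ queries, the posterior of $h(x)$ is $\mathcal N(\mu_t(x),\Sigma_t(x))$. We put $\sigma_t(x)^2=\operatorname{tr}\Sigma_t(x)$.

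\subsection{The CUQB algorithm}

For each $i$, CUQB \cite{LP23} computes an upper quantile $u_{i,t}(x)$ of the posterior law of $f_i(x)$. It queries a maximizer of $u_{0,t}$ subject to $u_{i,t}\ge0$ for all $i\ge1$. Following the black-box method of \cite{Xu23config}, it declares infeasibility when one constraint bound is negative everywhere.

\subsection{Remaining challenges}

Besides the rate, two issues shape our method. First, the analysis of CUQB takes a union bound over a finite set $\X$. On a continuum, a quantile bound may fail at exceptional points, so some tolerance is needed. Second, CUQB is optimistic about each function separately. A point can pass every test although no single value of $h(x)$ satisfies all the constraints. Likewise, the infeasibility guarantee applies only if one constraint is violated on all of $\X$.

\section{Proposed Joint Upper Quantile Bound (JUQB) Method}
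\label{sec:juqb}

\subsection{Joint quantile function}

We merge the objective and the constraints into one function and place the tolerance on the output of the black box.

\begin{definition}[Joint quantile bound]
For $\varepsilon\ge0$, let
\begin{align*}
G_\varepsilon(x,y)=\max\{g_0(x,y'):(x,y')\in F,\ |y'-y|\le\varepsilon\}.
\end{align*}
Given a tolerance $\tau>0$ and a level $\alpha\in(0,1)$, and with $Z\sim\mathcal N(0,I_m)$, define
\begin{align*}
u_t(x)=\max\Big\{v\in[-\infty,\infty):\ {\Pr}_Z\big\{G_{3\tau}\big(x,\mu_t(x)+\Sigma_t(x)^{1/2}Z\big)\ge v\big\}\ge\alpha\Big\}.
\end{align*}
\end{definition}

The function $G_\varepsilon$ is upper semicontinuous. By Fatou's lemma, the pairs $(x,v)$ satisfying the condition above form a closed set. Hence $u_t$ is well defined and upper semicontinuous, and it has a lexicographically largest maximizer on $\X$.

\subsection{The JUQB sequential learning algorithm}

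The method is stated in Algorithm~\ref{alg:juqb}. The fixed tie-breaking rule matters when there are many optimizers, as in a pure feasibility problem, because it keeps the method from exploring all of them. As in \cite{LP23}, we assume that the auxiliary problem is solved exactly and count only evaluations of $h$.

\begin{algorithm}[ht]
\caption{The Joint Upper Quantile Bound (JUQB) algorithm}
\label{alg:juqb}
\textbf{Input:} $\X$; $g_0,\dots,g_n$; GP prior; noise level $\sigma$; tolerance $\tau$; level $\alpha$; budget $T$.
\begin{algorithmic}[1]
\For{$t=0$ to $T-1$}
\State If $u_t\equiv-\infty$ on $\X$, declare \eqref{eq:problem} infeasible and stop.
\State Let $x_{t+1}$ be the lexicographically largest maximizer of $u_t$.
\State Observe $y_{t+1}$ and update the posterior.
\EndFor
\State Return the query $\hat x_T=x_{t+1}$ for which $\sigma_t(x_{t+1})$ is smallest.
\end{algorithmic}
\end{algorithm}

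\begin{remark}
For $m=1$, $n=0$ and $g_0(x,y)=y$, JUQB is GP-UCB. In general, the analysis uses only the two inequalities of Lemma~\ref{lem:sandwich}. With $\ell$ and $C_1$ as in \eqref{eq:conf}, these also hold for $u_t(x)=G_{C_1\sqrt\ell\,\sigma_t(x)+2\tau}(x,\mu_t(x))$. This variant needs no quantile estimates. Its auxiliary problem is a nonlinear program in $(x,y)$, like that of \cite{Xu23nested}, but with one vector $y$ shared by the objective and all constraints.
\end{remark}

\section{Theoretical Analysis of JUQB}
\label{sec:theory}

\subsection{Performance metrics}

Our basic metric is the backward error familiar from numerical analysis.

\begin{definition}[Backward error]
For $x\in\X$, let
\begin{align*}
\eta(x)=\inf\{|y-h(x)|:(x,y)\in F,\ g_0(x,y)\ge f_0^\star\}.
\end{align*}
\end{definition}

Thus $\eta(x)\le\varepsilon$ means that changing the black-box output at $x$ by at most $\varepsilon$ makes $x$ exactly feasible and at least as good as the true optimum. We also use the cumulative metrics of \cite{LP23},
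\begin{align*}
R_T^+=\sum_t[f_0^\star-f_0(x_t)]^+,\qquad V_{i,T}=\sum_t[-f_i(x_t)]^+,
\end{align*}
where $[v]^+=\max\{v,0\}$ and the sums run over the queries made.

\subsection{Required assumptions}

\begin{assumption}\label{as:prior}
The GP $h$ is centered and stationary. For some $\nu>0$ and $c_S\ge1$, its matrix-valued spectral density $S$ satisfies
\begin{align*}
c_S^{-1}S_0(\xi)I_m\preceq S(\xi)\preceq c_SS_0(\xi)I_m,\qquad S_0(\xi)=(1+\|\xi\|_2^2)^{-\nu-d/2}.
\end{align*}
\end{assumption}

This covers independent Mat\'ern-$\nu$ outputs with arbitrary variances and anisotropic length scales, and any invertible linear mixture of them.

An \emph{o-minimal structure} is a collection of subsets of the spaces $\R^k$, called \emph{definable}, that contains the semialgebraic sets, is closed under Boolean operations, products and projections, and whose subsets of $\R$ are finite unions of points and intervals \cite{vdD98}. A function is definable if its graph is. A \emph{definable family} is the collection of fibers of one definable set. We fix one such structure.

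\begin{assumption}\label{as:tame}
The set $\X$ and the functions $g_0,\dots,g_n$ are definable.
\end{assumption}

The structure $\R_{\mathrm{an},\exp}$ \cite{vdDM96} contains every function built in finitely many steps from arithmetic, real powers, $\exp$, $\log$, $\max$, $\min$ and analytic functions restricted to compact boxes, such as the sine of a bounded argument. It also contains functions defined implicitly by such expressions, or as values of inner optimization problems. This is what we mean by a closed form. The assumption places no restriction on $h$.

We fix $\tau,\delta\in(0,1/10]$ and set
\begin{align*}
\ell=\log\frac{T}{\tau\delta},\qquad \alpha=e^{-b\ell},
\end{align*}
where $b$ is any sufficiently large constant depending only on the prior. The symbols $c,C$ denote positive constants that depend only on the prior, on $b$, and on a definable family containing the sets under discussion. In particular, they are uniform over the numerical coefficients in the formulas for $\X$ and the $g_i$. The symbol $\kappa$ denotes exponents that depend only on $d$, $m$ and $\nu$. We write $X\lesssim Y$ for $X\le C\ell^\kappa Y$.

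\subsection{Sample complexity bound}

We first place the quantile bound between two relaxations of the true problem, at all points of the domain at once.

\begin{lemma}\label{lem:sandwich}
Under Assumption~\ref{as:prior} there is a constant $C_0\ge1$ such that, with probability at least $1-\delta/2$, at every iteration and for all $x\in\X$,
\begin{align*}
G_\tau(x,h(x))\le u_t(x)\le G_{w_t(x)}(x,h(x)),\qquad w_t(x):=C_0\sqrt\ell\,\sigma_t(x)+4\tau.
\end{align*}
\end{lemma}

Next, learning $h$ to accuracy $\varepsilon$ on a cube of side $\varepsilon^{1/\nu}$ costs about as much as learning one of its values.

\begin{lemma}\label{lem:local}
Let Assumption~\ref{as:prior} hold and let $\varepsilon\in(0,1]$. For any cube of side $\varepsilon^{1/\nu}$ and any sequence of at most $T$ queries, the number of $t$ such that $x_{t+1}$ lies in the cube and $\sigma_t(x_{t+1})\ge\varepsilon$ is at most $C\log^\kappa(3T/\varepsilon)\,(1+\sigma^2/\varepsilon^2)$.
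\end{lemma}

Summing over all $\varepsilon^{-d/\nu}$ cubes recovers the known rate. To improve on it, we show that very few cubes are relevant. For $A\subset[0,1]^d\times\R^m$, define
\begin{align*}
\gap(A)&=\inf\{|y-h(x)|:(x,y)\in A\},\\
\Near_\varepsilon(A)&=\{x:\ |y-h(x)|\le\varepsilon\text{ for some }(x,y)\in A\}.
\end{align*}

\begin{theorem}[Near misses are rare]\label{thm:near}
Let Assumption~\ref{as:prior} hold and let $\mathcal A$ be a definable family of subsets of $[0,1]^d\times\R^m$. For every $\ell\ge2$, the following holds with probability at least $1-e^{-\ell}$. For all $A\in\mathcal A$ with $\gap(A)\ge e^{-\ell}$ and all $\varepsilon>0$, the set $\Near_\varepsilon(A)$ can be covered by $C\ell^\kappa$ cubes of side $\varepsilon^{1/\nu}$.
\end{theorem}

The proof splits a lifted copy of $A$, at each scale, into two parts. One part is so sparse that the field rarely approaches it. The other is so thick that each approach has a substantial chance of being a hit, so many approaches without a hit are unlikely.

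Some restriction on $\mathcal A$ is necessary. Take $m=1$ and $A=\Gamma\times\varepsilon\mathbb Z$, with $\Gamma$ a grid of spacing $\varepsilon^{1/\nu}$. Then $\Near_\varepsilon(A)=\Gamma$, although a union bound gives $\gap(A)\ge\varepsilon^{2+d/\nu}$ with probability $1-\mathcal O(\varepsilon)$.

We apply Theorem~\ref{thm:near} to the set of feasible pairs $(x,y)$ that would improve on the $\tau$-relaxed optimum. The graph of $h$ misses this set by definition, and an optimistic method explores only where the graph is close to it. This leads to our main result.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:prior} and~\ref{as:tame}, with probability at least $1-\delta$, JUQB has the following properties.
\begin{enumerate}
\item[(i)] It declares infeasibility only if \eqref{eq:problem} is infeasible.
\item[(ii)] Every query satisfies $\eta(x_{t+1})\le w_t(x_{t+1})$.
\item[(iii)] For every $\varepsilon\ge5\tau$,
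\begin{align}\label{eq:count}
\#\{t: w_t(x_{t+1})\ge\varepsilon\}\le C\ell^\kappa\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big).
\end{align}
\end{enumerate}
\end{theorem}

Since $w_t$ is computed from the posterior, part (ii) certifies the accuracy of each query. The three corollaries below hold on the event of Theorem~\ref{thm:main}.

\subsection{Cumulative regret and violation bounds}

\begin{corollary}\label{cor:cum}
Let $T\ge10$ and $\tau=1/T$. Then $\sum_t\eta(x_t)\lesssim1+\sigma\sqrt T$ and $\sum_t\eta(x_t)^2\lesssim1+\sigma^2$. Consequently:
\begin{enumerate}
\item[(a)] If all $g_i$ are $L$-Lipschitz in $y$, then $R_T^+$ and each $V_{i,T}$ are $\lesssim L(1+\sigma\sqrt T)$.
\item[(b)] If \eqref{eq:problem} is feasible and $g_0=-\|\rho\|_2^2$, where $\|\rho(x,y)-\rho(x,y')\|_2\le L|y-y'|$, then
\begin{align*}
R_T^+\lesssim L^2(1+\sigma^2)+L|f_0^\star|^{1/2}(1+\sigma\sqrt T).
\end{align*}
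In particular, the regret is polylogarithmic when an exact fit exists.
\end{enumerate}
\end{corollary}

Already for GP-UCB, part (a) includes the range $\nu\le2$, which \cite{Iwazaki25,TI26} do not cover, and its dependence on $1/\delta$ is polylogarithmic.

\begin{remark}
The model may depend on $h$ if it is selected from $M$ fixed members of a definable family: replace $\delta$ by $\delta/M$ and take a union bound. An example is calibration to data generated by the simulator itself, as in the environmental study of \cite{LP23}. If the target $h(x^\star)$ lies in $[-T,T]^m$ and is recorded to precision $1/T$, then $\log M=\mathcal O(\log T)$ and $|f_0^\star|\le m/T^2$. The regret is therefore polylogarithmic.
\end{remark}

\subsection{Convergence rate bounds}

\begin{corollary}\label{cor:rate}
Let $C,\kappa$ be as in \eqref{eq:count} and suppose that $T\ge2C\ell^\kappa$. Unless infeasibility is declared,
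\begin{align*}
\eta(\hat x_T)\le\max\big\{5\tau,\ \sigma\sqrt{2C\ell^\kappa/T}\big\}.
\end{align*}
If $\sigma=0$ and $T$ is large, one may take $\tau=\delta=\exp(-cT^{1/\kappa})$, which gives $\eta(\hat x_T)\le5\exp(-cT^{1/\kappa})$.
\end{corollary}

The case $g_0\equiv0$ is of independent interest. Any closed-form system of equations and inequalities in $x$ and $h(x)$ can be solved to backward error $\varepsilon$, or shown to have no solution, with a number of exact evaluations polynomial in $\log(1/(\varepsilon\delta))$.

\subsection{Infeasibility declaration}

If \eqref{eq:problem} is infeasible, then $\Delta=\gap(F)$ is positive by compactness. It is the smallest change in the black-box output that restores feasibility.

\begin{corollary}\label{cor:infeas}
If $\Delta\ge5\tau$, then JUQB declares infeasibility after at most $C\ell^\kappa(1+\sigma^2/\Delta^2)$ queries, provided that $T$ exceeds this number.
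\end{corollary}

This includes problems whose constraints are satisfiable one at a time but not together.

\subsection{Lower bounds and the value of observing the black box}

The last result shows that the order $\sqrt T$ in Corollary~\ref{cor:cum}(a) is optimal, and that the fast rate in Corollary~\ref{cor:cum}(b) requires observations of $h$. Superscripts denote coordinates. Let
\begin{align*}
\rho(x,y)=x^{(1)}(1-x^{(1)})\,y^{(1)}+2x^{(1)}-1 .
\end{align*}
By the intermediate value theorem, $\rho(x,h(x))$ always has a zero in $[0,1]^d$.

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{as:prior} hold, with $\sigma>0$, $\X=[0,1]^d$ and $n=0$. There is $c>0$, depending on the prior and $\sigma$, such that the following hold for all large $T$.
\begin{enumerate}
\item[(a)] If $g_0=-|\rho|$, every algorithm has $\Pr\{R_T^+\ge c\sqrt T\}\ge c$.
\item[(b)] If $g_0=-\rho^2$, JUQB with $\tau=1/T$ has $R_T^+\lesssim1+\sigma^2$ with probability at least $1-\delta$. Every algorithm that knows $g_0$ and the prior, but observes only $g_0(x_t,y_t)$, has $\Pr\{R_T^+\ge c\sqrt T\}\ge c$. The same is true if it observes only $f_0(x_t)+\sigma Z_t^{(1)}$.
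\end{enumerate}
\end{theorem}

The lower bounds use a two-point argument of the kind in \cite{Shamir13,Scarlett18}. Logarithmic cumulative squared error is classical for stochastic root finding in one dimension \cite{LR79}. Corollary~\ref{cor:cum}(b) shows that a polylogarithmic cost persists for global, nonconvex problems.

\section{Conclusions}
\label{sec:conclusions}

Under a Mat\'ern prior, an optimistic method needs to resolve the black box of a closed-form hybrid model at only polylogarithmically many places per scale. Constrained optimization, equation solving, calibration and infeasibility detection therefore all proceed at the parametric rate in backward error.

Three questions remain. First, our exponent $\kappa$ and our constants are large and grow with $d$ and $m$. The results determine rates but give no useful numerical bound for a budget of a hundred evaluations, and the best exponent is unknown. Second, we assume a known prior whose outputs share one smoothness and depend on all inputs. Third, we count evaluations only, and the auxiliary problem is still a nonconvex global optimization problem.

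\appendix
\renewcommand{\thesection}{\Alph{section}}
\numberwithin{equation}{section}

\section{Appendix: Proof of Theorem~\ref{thm:near}}

The theorem for one value of $\ell$ implies it, with a larger $C$, for all smaller values. We may therefore assume that $\ell$ exceeds a large constant. Call an event \emph{negligible} if its probability is at most $e^{C\ell-\ell^2}$. A union of $e^{C\ell}$ negligible events is negligible, and it suffices to prove the conclusion outside a negligible event.

\subsection{Boxes in the space of Taylor polynomials}

Put $p=\lceil\nu\rceil-1$ and $a=\nu-p\in(0,1]$. Let $\Pol$ be the space of polynomial maps $\R^d\to\R^m$ of degree at most $p$. Put $D=\dim\Pol$ and $N=d+D$. For a multi-index $\beta$, let $|\beta|$ be its order. For $x\in\R^d$ and $s>0$, define a linear isomorphism $\R^d\times\Pol\to\R^N$ and a norm on $\Pol$ by
\begin{align*}
M_{x,s}(v,q)=\Big(v/s,\ \big(s^{|\beta|-\nu}\partial^\beta q(x)\big)_{|\beta|\le p}\Big),\qquad \|q\|_{x,s}=|M_{x,s}(0,q)|.
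\end{align*}
The \emph{box} of scale $s$ around $z=(x,P)$ is
\begin{align*}
B_s(z)=z+M_{x,s}^{-1}[-1,1]^N=\{(x',P'):|x'-x|\le s,\ \|P'-P\|_{x,s}\le1\}.
\end{align*}
By Taylor's formula, $M_{x',s}M_{x,s}^{-1}$ is unipotent and, in the operator norm of $|\cdot|$,
\begin{align}\label{eq:chart}
\|M_{x',s}M_{x,s}^{-1}-I_N\|\le e^{d|x-x'|/s}-1.
\end{align}
From this and the definition of the norm,
\begin{align}\label{eq:norms}
\|q\|_{x',s}\le e^{d|x-x'|/s}\|q\|_{x,s},\qquad \|q\|_{x,\theta s}\le\theta^{-a}\|q\|_{x,s}\quad(\theta\ge1).
\end{align}
Hence boxes increase with $s$, and
\begin{align}\label{eq:engulf}
B_s(z)\cap B_s(z')\ne\emptyset\ \Longrightarrow\ B_s(z')\subset B_{Cs}(z).
\end{align}
Lebesgue measure on $\Pol$ in the coordinates $(\partial^\beta q(x))_\beta$ does not depend on $x$, and
\begin{align}\label{eq:vol}
\vol\{q:\|q\|_{x,s}\le1\}=2^Ds^W,\qquad W:=m\sum_{|\beta|\le p}(\nu-|\beta|).
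\end{align}

\subsection{A sparse--thick decomposition of definable sets}

We use four standard facts from o-minimal geometry \cite{vdD98,vdDM96}.
\begin{enumerate}
\item[(O1)] Sets described by first-order formulas in definable sets are definable, uniformly in parameters. This applies to closures, to the set of points near which a set is a $k$-dimensional $C^1$ submanifold, and to its tangent spaces there.
\item[(O2)] Let $Y$ be definable with $\dim Y\le k$. Then $\overline Y\setminus Y$ has dimension less than $k$, and so does the set of points of $Y$ near which $Y$ is not a $k$-dimensional $C^1$ submanifold. Definable sets of dimension $0$ are finite.
\item[(O3)] The members of a definable family have a bounded number of connected components.
\item[(O4)] A definable family cuts out at most $(k+1)^C$ subsets from any set of $k$ points.
\end{enumerate}

\begin{lemma}\label{lem:geom}
Let $Y\subset[0,1]^d\times\Pol$ be a compact member of a fixed definable family, and let $0<r\le1$. There are finite sets $E,E'\subset Y$ such that:
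\begin{enumerate}
\item[(a)] the boxes $B_{Cr}(z)$, $z\in E\cup E'$, cover $Y$;
\item[(b)] every box of scale $s\ge r$ contains at most $C(s/r)^W$ points of $E$ and at most $C(s/r)^{W+d}$ points of $E'$;
\item[(c)] for each $z\in E'$ there is a probability measure $\lambda^z$ on $Y\cap B_r(z)$ that gives mass at most $C(s/r)^W$ to every box of scale $s>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Give weight $1$ to the first $d$ coordinates of $\R^N$ and weight $\nu-|\beta|$ to those indexed by $\beta$. For $I\subset\{1,\dots,N\}$ with $k$ elements, let $\wt(I)\le W+d$ be its total weight and $\pr_I:\R^N\to\R^k$ the coordinate projection. Let $\omega_{I,s}$ be the $k$-form on $\R^d\times\Pol$ whose value at $(x,P)$ is the pullback of the volume form of $\R^k$ by $\pr_IM_{x,s}$. Then
\begin{align}\label{eq:scale}
\omega_{I,r}=(s/r)^{\wt(I)}\omega_{I,s}.
\end{align}

\emph{Stratification.} Put $Y_N=Y$. Suppose that $k\ge1$ and that $Y_k$ is compact and definable with $\dim Y_k\le k$. A point near which $Y_k$ is a $k$-dimensional $C^1$ submanifold has \emph{type} $I$ if $I$ is the first $k$-element set, in a fixed order, that maximizes $|\omega_{I,r}|$ on the tangent space. Let $U_I$ be the interior, relative to $Y_k$, of the set of points of type $I$. Put $Y_{k-1}=Y_k\setminus\bigcup_{|I|=k}U_I$. This set is compact. Each of its points either has no type or lies in $\overline{Y'}\setminus Y'$, where $Y'$ is the complement in $Y_k$ of one type class. Thus $\dim Y_{k-1}\le k-1$ by (O2). Finally put $U_\emptyset=Y_0$ and $Y_{-1}=\emptyset$.

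The sets $U_I$ partition $Y$. If the powers of $r$ in $M_{x,r}$ are treated as free real parameters, (O1) shows that the $U_I$ belong to definable families independent of $Y$ and $r$. By (O3), every affine subspace meets $U_I$ in at most $C$ components. Let $\lambda_I$ be the measure $|\omega_{I,r}|$ on $U_I$, with $\lambda_\emptyset$ the counting measure.

\emph{Upper bound.} We claim that, for every $z=(x,P)$ and $s>0$,
\begin{align}\label{eq:upper}
\lambda_I(B_s(z))\le C(s/r)^{\wt(I)}.
\end{align}
This is clear for $I=\emptyset$. Otherwise, by \eqref{eq:chart}, $|\omega_{I,s}|$ is bounded on $U_I\cap B_s(z)$ by $C$ times the sum of the absolute Jacobians of the affine maps $\pr_{I'}M_{x,s}(\cdot-z)$, $|I'|=k$. These maps take values in $[-1,1]^k$. A preimage with nonzero Jacobian is an isolated point of an affine section of $U_I$, so each value has at most $C$ such preimages. The area formula gives $\int_{U_I\cap B_s(z)}|\omega_{I,s}|\le C$, and \eqref{eq:scale} gives \eqref{eq:upper}.

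\emph{Lower bound.} Call $z=(x,P)\in U_I$, $|I|=k$, \emph{central} if $B_r(z)\cap Y_{k-1}=\emptyset$. We claim that
\begin{align}\label{eq:lower}
\lambda_I(B_r(z))\ge c\qquad\text{for central }z\in U_I.
\end{align}
This is clear for $k=0$. For $k\ge1$, maximality of the minor $I$ and Cramer's rule give $|M_{x',r}v|\le k|\pr_IM_{x',r}v|$ for every tangent vector $v$ at a point $(x',P')\in U_I$. Work in the coordinates $M_{x,r}(\cdot-z)$, and let $O=(-c_1,c_1)^N$ with $c_1$ a small constant. By \eqref{eq:chart}, on $U_I\cap O$ every tangent vector satisfies $|v|\le2k|\pr_Iv|$, and $|\omega_{I,r}|$ is at least half the absolute Jacobian of $\pr_I$. Moreover $U_I\cap O$ is closed in $O$, because $Y_k\cap O$ is the disjoint union of the relatively open sets $U_{I'}\cap O$, $|I'|=k$.

Thus $\pr_I$ is a local diffeomorphism on $U_I\cap O$. Lift a segment of length at most $c_1/(4k)$ that starts at $0\in\R^k$. The lift is $2k$-Lipschitz, so it stays in the compact set $U_I\cap[-c_1/2,c_1/2]^N$ and extends to the whole segment. Hence $\pr_I(U_I\cap O)$ contains a cube of side $c_1/(2k)$, and the area formula gives \eqref{eq:lower}.

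\emph{Selection.} For each $I$, choose a maximal set $E_I$ of central points of $U_I$ whose boxes of scale $r$ are disjoint. By \eqref{eq:engulf}, \eqref{eq:upper} and \eqref{eq:lower}, a box of scale $s\ge r$ contains at most $C(s/r)^{\wt(I)}$ points of $E_I$. In particular $E_I$ is finite. Let $E$ be the union of the $E_I$ with $\wt(I)\le W$, and let $E'$ be the union of the others. This proves (b).

If a point of $Y$ is not central, its box of scale $r$ contains a point of a stratum of lower dimension. After at most $N$ such steps we reach a central point, whose box meets that of a point of $E\cup E'$. Repeated use of \eqref{eq:engulf} proves (a).

For $z\in E_I$ with $\wt(I)>W$, let $\lambda^z$ be the normalized restriction of $\lambda_I$ to $B_r(z)$. Then (c) follows from \eqref{eq:upper} and \eqref{eq:lower} for $s\le r$, and is trivial for $s>r$.
\end{proof}

\subsection{Three properties of the Gaussian field}

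For $|\beta|\le p$ and $|x-x'|\le s\le1$, Assumption~\ref{as:prior} gives
\begin{align}\label{eq:incr}
\E\|\partial^\beta h(x)-\partial^\beta h(x')\|_2^2
\le C\!\int|\xi|^{2|\beta|}\min\{1,s^2|\xi|^2\}S_0(\xi)\,d\xi
\le Cs^{2a}\log\frac es.
\end{align}
In particular $h$ has $C^p$ paths. Let $H_x\in\Pol$ be its Taylor polynomial at $x$.

\begin{lemma}\label{lem:reg}
There are $\Lambda=C\ell^2$ and an event $\Reg$ with negligible complement on which, for all $x,x'\in[0,1]^d$ and $s\ge\max\{|x-x'|,e^{-\ell^2}\}$,
\begin{align*}
\|H_x\|_{x,1}\le\Lambda,\qquad\|H_x-H_{x'}\|_{x,s}\le\Lambda,\qquad|h(x)-h(x')|\le\Lambda s^a.
\end{align*}
\end{lemma}

\begin{proof}
Apply Dudley's entropy bound and the Borell--TIS inequality \cite{AT07} with \eqref{eq:incr}. For each $s\le1$, with probability at least $1-Ce^{-\ell^2}$, all $|\beta|\le p$ satisfy $\sup|\partial^\beta h|\le C\ell$ on $[0,1]^d$ and
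\begin{align*}
\sup_{|x-x'|\le s}|\partial^\beta h(x)-\partial^\beta h(x')|\le Cs^a\sqrt{\log(e/s)}\,\big(\sqrt{\log(e/s)}+\ell\big).
\end{align*}
Take a union bound over dyadic $s\in[e^{-\ell^2},1]$ and apply Taylor's theorem. The case $s>1$ follows from the case $s=1$.
\end{proof}

Fix a smooth function $\phi$ with compact support in $(-1,1)^d$ that equals $1$ on $[-3/4,3/4]^d$.

\begin{lemma}\label{lem:bump}
Let $0<s\le1$, and let $\Gamma\subset\R^d$ be finite with pairwise distances at least $2s$. Then $h$ has the same law as
\begin{align*}
\tilde h+\sum_{u\in\Gamma}\phi\big((\cdot-u)/s\big)\,Q_u,
\end{align*}
where the field $\tilde h$ and the polynomials $Q_u\in\Pol$ are all independent, and the $D$ numbers $s^{|\beta|-\nu}\partial^\beta Q_u^{(j)}(u)$ are independent $\mathcal N(0,c_0^2)$ variables. The constant $c_0>0$ depends only on the prior.
\end{lemma}

\begin{proof}
For $q_u\in\Pol$, let $\psi=\sum_u\phi((\cdot-u)/s)q_u$. The supports are disjoint, so the Sobolev norms satisfy $\|\psi\|_{H^k}^2\le Cs^{2\nu+d-2k}\sum_u\|q_u\|_{u,s}^2$ for $k=0$ and for $k=\lceil\nu+d/2\rceil$. Interpolation gives $\|\psi\|^2_{H^{\nu+d/2}}\le C\sum_u\|q_u\|_{u,s}^2$. Let $\mathcal L$ be a finite linear combination of point evaluations. The Cauchy--Schwarz inequality in Fourier space and Assumption~\ref{as:prior} give $\mathcal L(\psi)^2\le C\|\psi\|_{H^{\nu+d/2}}^2\Var\mathcal L(h)$. Maximizing over the Euclidean unit ball in the coordinates of $(q_u)_u$ yields
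\begin{align*}
\Var\mathcal L\Big(\sum_u\phi((\cdot-u)/s)Q_u\Big)\le Cc_0^2\Var\mathcal L(h).
\end{align*}
For small $c_0$, the difference of the two covariance kernels is therefore positive semidefinite. Let $\tilde h$ be an independent Gaussian field with this covariance.
\end{proof}

\begin{lemma}\label{lem:occ}
Let $e^{-\ell^2}\le s\le1$. Let $\lambda$ be a deterministic Borel measure on $[0,1]^d\times\Pol$ that gives mass at most $(s')^W$ to every box of scale $s'\ge s$. Put $\Phi=\lambda\{(x,P):\|H_x-P\|_{x,s}\le1\}$. Then
\begin{align*}
\Pr\big(\Reg\cap\{\Phi>C\ell^\kappa s^W\}\big)\le e^{-\ell^2}.
\end{align*}
\end{lemma}

\begin{proof}
Let $k=\lceil\ell^2\rceil$ and fix $z_i=(x_i,P_i)$ for $i\le k$. Let $\mathcal E_i$ be the event $\|H_{x_i}-P_i\|_{x_i,s}\le1$. Put $s_{ij}=\max\{s,|x_i-x_j|\}$, $s_1=1$, and $s_i=\min_{j<i}s_{ij}$ for $i\ge2$. We claim that
\begin{align}\label{eq:lnd}
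\Pr(\mathcal E_1\cap\dots\cap\mathcal E_i)\le C(s/s_i)^W\Pr(\mathcal E_1\cap\dots\cap\mathcal E_{i-1}).
\end{align}
This is trivial if $s_i=s$. Otherwise apply Lemma~\ref{lem:bump} at scale $s_i$ with $\Gamma=\{x_i\}$. The earlier events depend only on $\tilde h$. Given $\tilde h$, the polynomial $H_{x_i}$ has density at most $Cs_i^{-W}$. Now \eqref{eq:vol} gives \eqref{eq:lnd}.

Suppose that $\Reg$ and all $\mathcal E_i$ occur. By \eqref{eq:norms}, $\|P_1\|_{0,1}\le C\Lambda$ and $\|P_i-P_j\|_{x_j,s_{ij}}\le C\Lambda$. With $\theta=(C\Lambda)^{1/a}\lesssim1$, this implies the deterministic conditions
\begin{align}\label{eq:tuple}
z_1\in B_\theta(0,0),\qquad z_i\in B_{\theta s_{ij}}(z_j)\quad(j<i).
\end{align}
By Fubini's theorem, $\E[\Phi^k\mathbf 1_\Reg]$ is therefore at most $(Cs^W)^k$ times the $\lambda^{\otimes k}$-integral of $\prod_is_i^{-W}$ over the tuples satisfying \eqref{eq:tuple}. Integrate in the order $z_k,\dots,z_1$, using $s_i^{-W}\le\sum_{j<i}s_{ij}^{-W}$. For fixed $z_j$, each dyadic range of $s_{ij}$ contributes at most $(2\theta)^W$ to the integral of $s_{ij}^{-W}$ over $z_i$, and there are at most $C\ell^2$ ranges. The integral over $z_1$ is at most $\theta^W$. Thus $\E[\Phi^k\mathbf 1_\Reg]\le(Ck\ell^2\theta^Ws^W)^k$, and Markov's inequality completes the proof.
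\end{proof}

\subsection{Completion of the proof}

Put $\tau_0=e^{-2\ell}$. In Steps 1--4 we fix $A\in\mathcal A$ and $\varepsilon\in[e^{-\ell},1]$, put $r=\varepsilon^{1/\nu}$ and $s=\tau_0^{1/\nu}\le r$, and prove that outside a negligible event
\begin{align}\label{eq:single}
\gap(A)>\tau_0\ \Longrightarrow\ \Near_\varepsilon(A)\text{ is covered by }\lesssim1\text{ cubes of side }r.
\end{align}

\emph{Step 1: lifting.} Apply Lemma~\ref{lem:geom} at scale $r$ to
\begin{align*}
Y=\{(x,P):(x,P(x))\in\overline A,\ \|P\|_{x,1}\le\Lambda+1\}.
\end{align*}
These sets are compact and deterministic, and they form a definable family as $A$ and $\Lambda$ vary. Since $Y$ lies in a box of scale $\lesssim1$, we have $\#E'\le e^{C\ell}$.

Work on $\Reg$, and let $x\in\Near_\varepsilon(A)$ with witness $(x,y)\in A$. The polynomial $P=H_x+y-h(x)$ satisfies $(x,P)\in Y$ and $\|P-H_x\|_{x,r}\le1$. Choose $z(x)\in E\cup E'$ with $(x,P)\in B_{Cr}(z(x))$. By \eqref{eq:norms} and Lemma~\ref{lem:reg}, every $(x',P')\in Y\cap B_r(z(x))$ satisfies $|x'-x|\le Cr$ and $\|P'-H_{x'}\|_{x',Cr}\le C\Lambda$. Put $R=C(\ell\Lambda)^{1/a}r$ with $C$ large. Then $R\lesssim r$, $(r/R)^a\le1/\ell$, and
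\begin{align}\label{eq:close}
|x'-x|\le R/4,\qquad\|P'-H_{x'}\|_{x',R}\le1/\ell\qquad\text{for all }(x',P')\in Y\cap B_r(z(x)).
\end{align}
It suffices to cover $\Near_\varepsilon(A)$ by $\lesssim1$ cubes of side $R$. We may thus assume $R\le1$.

\emph{Step 2: the sparse part.} By Lemma~\ref{lem:geom}(b), Lemma~\ref{lem:occ} applies at scale $R$ to $cr^W$ times the counting measure on $E$. Outside a negligible event, the number of $(x',P')\in E$ with $\|P'-H_{x'}\|_{x',R}\le1$ is therefore $\lesssim(R/r)^W\lesssim1$. By \eqref{eq:close}, the points $x$ with $z(x)\in E$ are covered by $\lesssim1$ cubes of side $R$.

\emph{Step 3: near the thick part, many perturbations produce a hit.} For $z\in E'$ and $q\in\Pol$, let
\begin{align*}
\Phi_z(q)=\lambda^z\{(x',P'):\|H_{x'}+q-P'\|_{x',s}\le1\}\in[0,1].
\end{align*}
By Fubini's theorem and \eqref{eq:vol}, $\int\Phi_z(q)\,dq=2^Ds^W$. Translation by $(0,-q)$ maps boxes to boxes, so Lemma~\ref{lem:occ} applies to the translate of $cr^W\lambda^z$. Hence there is a deterministic $\Theta\lesssim1$ such that, for each $q$,
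\begin{align*}
\Pr\big(\Reg\cap\{\Phi_z(q)>\Theta(s/r)^W\}\big)\le e^{-\ell^2}.
\end{align*}
On $\Reg$, the function $\Phi_z$ vanishes outside $\{\|q\|_{0,1}\le C\Lambda\}$, a set of volume at most $e^{C\ell}$. Also $s^{-W}\le e^{C\ell}$. Integrate over $q$, apply Markov's inequality, and take a union bound over $E'$. Outside a negligible event, every $z\in E'$ then satisfies $\vol\{\Phi_z>\Theta(s/r)^W\}\le s^W$. The remaining $q$ contribute at least $s^W$ to $\int\Phi_z$, so
\begin{align}\label{eq:many}
\vol\{q:\Phi_z(q)>0\}\ge r^W/\Theta.
\end{align}

Call the points of $(R/2)\mathbb Z^d\cap[0,1]^d$ \emph{sites}. A function $f$ \emph{hits} at the site $u$ if $|f(x')-y'|\le\tau_0$ for some $(x',y')\in\overline A$ with $|x'-u|\le3R/4$. Call $u$ \emph{rich} if
\begin{align*}
\vol\{q:\|q\|_{u,R}\le2e^d/\ell\text{ and }h+q\text{ hits at }u\}\ge r^W/\Theta.
\end{align*}
Suppose that $z=z(x)\in E'$, and choose a site $u$ with $|u-x|\le R/2$. If $\Phi_z(q)>0$, some $(x',P')\in Y\cap B_r(z)$ satisfies $\|H_{x'}+q-P'\|_{x',s}\le1$. Then $|h(x')+q(x')-P'(x')|\le s^\nu=\tau_0$, and \eqref{eq:close} gives $|x'-u|\le3R/4$. So $h+q$ hits at $u$. Furthermore $\|q\|_{x',R}\le(s/R)^a+1/\ell\le2/\ell$, and hence $\|q\|_{u,R}\le2e^d/\ell$. By \eqref{eq:many}, $u$ is rich. It remains to count the rich sites.

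\emph{Step 4: without a hit, few sites are rich.} Split the sites into $4^d$ classes with pairwise distances at least $2R$. Apply Lemma~\ref{lem:bump} at scale $R$ to one class, and condition on $\tilde h$. On $\{|x'-u|\le3R/4\}$ we have $h=\tilde h+Q_u$. Hitting and richness at $u$ therefore depend only on $Q_u$, and are conditionally independent across the class. Let $\pi_u$ be the conditional probability that $h$ hits at $u$.

Outside a negligible event, $\|Q_u\|_{u,R}\le2c_0\ell$ for all $u$. Let $\mathcal R_u$ be the event that this bound holds at $u$ and that $u$ is rich. The Gaussian density $\varphi$ of $Q_u$ satisfies $\varphi(Q)\le C\varphi(Q+q)$ whenever $\|Q\|_{u,R}\le2c_0\ell$ and $\|q\|_{u,R}\le2e^d/\ell$. Consequently
\begin{align*}
\frac{r^W}{\Theta}\Pr(\mathcal R_u\mid\tilde h)
&\le C\int_{\|q\|_{u,R}\le2e^d/\ell}\int\mathbf 1\{\tilde h+Q+q\text{ hits at }u\}\,\varphi(Q+q)\,dQ\,dq\\
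&\le CR^W\pi_u.
\end{align*}
Thus $\Pr(\mathcal R_u\mid\tilde h)\le\Theta'\pi_u$ for a deterministic $\Theta'\lesssim1$.

If $\sum_u\pi_u\ge\ell^2$, the conditional probability that $h$ hits at no site is at most $e^{-\ell^2}$. Otherwise $K=\sum_u\mathbf 1_{\mathcal R_u}$ satisfies $\E[e^K\mid\tilde h]\le\exp(2\Theta'\ell^2)$, so $K>(2\Theta'+1)\ell^2$ has conditional probability at most $e^{-\ell^2}$. In both cases it is negligible that there is no hit while $K>(2\Theta'+1)\ell^2$. Since $h$ is continuous, $\gap(\overline A)=\gap(A)$, so $\gap(A)>\tau_0$ excludes every hit. Summing over the classes proves \eqref{eq:single}.

\emph{Step 5: all sets and scales at once.} Cover $[0,1]^d\times[-\Lambda-1,\Lambda+1]^m$ by at most $e^{C\ell}$ cubes of side $\zeta=(\tau_0/(2\Lambda))^{1/a}$. Call two members of $\mathcal A$ equivalent if they meet the same cubes. The collections of all cubes that meet $A$, for $A\in\mathcal A$, form a definable family of subsets of the parameter space of cubes. By (O4) there are at most $e^{C\ell}$ equivalence classes. Outside a negligible event, $\Reg$ occurs and \eqref{eq:single} holds for one fixed representative of each class and all dyadic $\varepsilon\in[e^{-\ell},1]$.

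Let $A'$ represent $A$. If $(x,y)\in A$ and $|y-h(x)|\le1$, some $(x',y')\in A'$ lies in the same cube. By Lemma~\ref{lem:reg}, $|y'-h(x')|\le|y-h(x)|+\tau_0$. The same holds with $A$ and $A'$ exchanged. Hence $\gap(A)\ge e^{-\ell}>2\tau_0$ implies $\gap(A')>\tau_0$. For $e^{-\ell}\le\varepsilon\le1/4$, the set $\Near_\varepsilon(A)$ lies within distance $\zeta\le\varepsilon^{1/\nu}$ of $\Near_{\varepsilon'}(A')$, where $\varepsilon'\in[2\varepsilon,4\varepsilon]$ is dyadic. This gives the required cover. For $\varepsilon<e^{-\ell}$ the set is empty, and for $\varepsilon>1/4$ the claim is trivial. \hfill$\square$

\section{Appendix: Proofs of the Remaining Results in Section~\ref{sec:theory}}

\subsection{Proof of Lemma~\ref{lem:sandwich}}

For a fixed design and $v\in\R^m$, the number $v^\top\Sigma_t(x)v$ is the smallest mean squared error of a linear predictor of $v^\top h(x)$. The error of each predictor changes by a factor of at most $c_S$ when $S$ is replaced by $S_0I_m$. For the latter prior the posterior covariance is a multiple of $I_m$. Therefore
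\begin{align}\label{eq:round}
c\,\sigma_t(x)^2I_m\preceq\Sigma_t(x)\preceq\sigma_t(x)^2I_m\preceq CI_m.
\end{align}

Given the data, $h-\mu_t$ is a centered Gaussian field whose increments have no larger variance than those of $h$. By \eqref{eq:incr}, their $L^2$ norm is at most $C|x-x'|^{a/2}$, and so is $|\sigma_t(x)-\sigma_t(x')|$. Take a grid of spacing $e^{-K\ell}$, with $K\ge1$ a constant. With conditional probability at least $1-2e^{-2\ell}$, we have $|h-\mu_t|\le C\sqrt{K\ell}\,\sigma_t$ on the grid by a union bound, and $h-\mu_t$ oscillates by at most $C\sqrt{K\ell}\,e^{-aK\ell/2}$ on every cell by the inequalities of Dudley and Borell--TIS. Here $C$ does not depend on $K$. Choose $K$ large and sum over $t<T$. With probability at least $1-\delta/2$,
\begin{align}\label{eq:conf}
|h(x)-\mu_t(x)|\le C_1\sqrt\ell\,\sigma_t(x)+\tau\qquad\text{for all }x\text{ and }t,
\end{align}
where $C_1$ depends only on the prior.

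Fix $x$ and $t$, and put $y(Z)=\mu_t(x)+\Sigma_t(x)^{1/2}Z$. By \eqref{eq:round} and \eqref{eq:conf}, there is $z_0$ with $|z_0|\le C\sqrt\ell$ and $|y(z_0)-h(x)|\le\tau$. If $|Z-z_0|\le c\tau$, then $|y(Z)-h(x)|\le2\tau$, and hence $G_{3\tau}(x,y(Z))\ge G_\tau(x,h(x))$. This event has probability at least $(c\tau)^me^{-C\ell}$, which exceeds $\alpha$ for large $b$. The lower bound follows.

The event $G_{3\tau}(x,y(Z))\ge u_t(x)$ has probability at least $\alpha$, so it contains some $Z$ with $|Z|\le C\sqrt{b\ell}$. For this $Z$ we have $|y(Z)-h(x)|\le C_0\sqrt\ell\,\sigma_t(x)+\tau$. The upper bound follows. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:local}}

The function $\sigma_t$ depends only on the query locations, so we treat these as fixed. Put $\ell'=\log(3T/\varepsilon)$ and $\varepsilon'=c_1\varepsilon/\sqrt{\ell'}$, where $c_1$ is a small constant. By \eqref{eq:incr} and Taylor's theorem, the cube splits into at most $C(\ell')^{d/\nu}$ subcubes on each of which
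\begin{align*}
h(x)=\Xi\,\psi(x)+\text{a remainder of }L^2\text{ norm at most }\varepsilon'.
\end{align*}
Here $\psi(x)$ lists the monomials of degree at most $p$ centered in the subcube, and the matrix $\Xi$ of Taylor coefficients has bounded second moments.

Suppose that $k$ of the counted queries fall in one subcube, with vectors $\psi_1,\dots,\psi_k$ in order of time. Put $J_i=\varepsilon^2I+\sum_{j<i}\psi_j\psi_j^\top$ and $\chi_i=\psi_i^\top J_i^{-1}\psi_i$. As in the elliptical potential lemma \cite{LS20},
\begin{align*}
\prod_{i\le k}(1+\chi_i)=\det J_{k+1}/\det J_1\le e^{C\ell'}.
\end{align*}
So either $k\le C\ell'$, or some $i$ has $\chi_i\le C\ell'/k$. In the second case put $v=J_i^{-1}\psi_i$ and $\theta_j=\psi_j^\top v$. Then
\begin{align*}
\psi_i=\varepsilon^2v+\sum_{j<i}\theta_j\psi_j,\qquad\varepsilon^2\|v\|_2^2+\sum_{j<i}\theta_j^2=\chi_i,\qquad\sum_{j<i}|\theta_j|\le\sqrt{k\chi_i}\le C\sqrt{\ell'}.
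\end{align*}
Predict $h$ at the $i$th point by combining the earlier observations with weights $\theta_j$. The root mean squared error is at most $C(\varepsilon+\sigma)\sqrt{\ell'/k}+C\sqrt{\ell'}\varepsilon'$, with $C$ independent of $c_1$. It is also at least $\varepsilon$, by the choice of the counted queries. For small $c_1$ the last term is at most $\varepsilon/2$, so $k\le C\ell'(1+\sigma^2/\varepsilon^2)$. Sum over the subcubes. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\succ$ be the lexicographic order on $[-\infty,\infty)\times\X$. The sets
\begin{align*}
A_{v,\bar x}=\{(x,y)\in F:(g_0(x,y),x)\succ(v,\bar x)\},
\end{align*}
including $A_{-\infty,\bar x}=F$, form a definable family. Since $e^{-\ell}\le\delta/2$, the conclusions of Lemma~\ref{lem:sandwich} and Theorem~\ref{thm:near} both hold with probability at least $1-\delta$. We work on this event.

Let $(v^\circ,x^\circ)$ be the lexicographic maximum of $(G_\tau(x,h(x)),x)$ over $\X$. It exists by upper semicontinuity, and $v^\circ\ge f_0^\star$. If \eqref{eq:problem} is feasible, then $u_t(x^\circ)\ge v^\circ>-\infty$. This proves (i).

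Put $A=A_{v^\circ,x^\circ}$. A pair $(x,y)\in A$ with $|y-h(x)|\le\tau$ would give $(G_\tau(x,h(x)),x)\succ(v^\circ,x^\circ)$, which is impossible. Hence $\gap(A)\ge\tau\ge e^{-\ell}$.

Consider a query $x=x_{t+1}$, so that $u_t(x)>-\infty$. Lemma~\ref{lem:sandwich} gives $y$ with $(x,y)\in F$, $|y-h(x)|\le w_t(x)$ and $g_0(x,y)\ge u_t(x)$. By the selection rule and Lemma~\ref{lem:sandwich},
\begin{align*}
(g_0(x,y),x)\succeq(u_t(x),x)\succeq(u_t(x^\circ),x^\circ)\succeq(v^\circ,x^\circ).
\end{align*}
Thus $g_0(x,y)\ge f_0^\star$, which proves (ii). If $x\ne x^\circ$, the comparison is strict, so $(x,y)\in A$. Therefore
\begin{align}\label{eq:where}
x_{t+1}\in\{x^\circ\}\cup\Near_{w_t(x_{t+1})}(A).
\end{align}

Let $\varepsilon_1\ge5\tau$, and consider the queries with $w_t(x_{t+1})\in[\varepsilon_1,2\varepsilon_1)$. They satisfy $\sigma_t(x_{t+1})\ge\varepsilon_2:=\min\{1,\varepsilon_1/(5C_0\sqrt\ell)\}$. We may assume $\varepsilon_1\le C\sqrt\ell$, since $w_t\le C\sqrt\ell$ by \eqref{eq:round}. Then $\varepsilon_1\lesssim\varepsilon_2$. By \eqref{eq:where} and Theorem~\ref{thm:near}, these queries lie in $\lesssim1$ cubes of side $(2\varepsilon_1)^{1/\nu}$, hence in $\lesssim1$ cubes of side $\varepsilon_2^{1/\nu}$. By Lemma~\ref{lem:local}, their number is $\lesssim1+\sigma^2/\varepsilon_1^2$. Summing over the at most $C\ell$ relevant values $\varepsilon_1=2^j\varepsilon$, $j\ge0$, proves (iii). \hfill$\square$

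\subsection{Proofs of Corollaries~\ref{cor:cum}--\ref{cor:infeas}}

For Corollary~\ref{cor:cum}, the queries with $w_t(x_{t+1})<5/T$ contribute at most $5$ to either sum. The others fall into at most $C\ell$ ranges $[\varepsilon,2\varepsilon)$ with $\varepsilon\le C\sqrt\ell$. By \eqref{eq:count}, one range contributes $\lesssim\varepsilon\min\{T,1+\sigma^2/\varepsilon^2\}\le\varepsilon+\sigma\sqrt T$ to $\sum_t\eta(x_t)$, and $\lesssim\varepsilon^2+\sigma^2$ to $\sum_t\eta(x_t)^2$. In case (a), the regret and each violation at $x$ are at most $L\eta(x)$. In case (b), $\|\rho(x,h(x))\|_2\le|f_0^\star|^{1/2}+L\eta(x)$, so the regret at $x$ is at most $2L|f_0^\star|^{1/2}\eta(x)+L^2\eta(x)^2$.

For Corollary~\ref{cor:rate}, we have $\eta(\hat x_T)\le w:=\min_tw_t(x_{t+1})$. If $w\ge5\tau$, then \eqref{eq:count} with $\varepsilon=w$ gives $T\le C\ell^\kappa(1+\sigma^2/w^2)$, and the bound follows. For the stated choice of $\tau$ and $\delta$ we have $\ell=\log T+2cT^{1/\kappa}$. So $T\ge2C\ell^\kappa$ if $c$ is small and $T$ is large.

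For Corollary~\ref{cor:infeas}, every query satisfies $w_t(x_{t+1})\ge\eta(x_{t+1})\ge\Delta$. Hence \eqref{eq:count} with $\varepsilon=\Delta$ bounds the total number of queries. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}

In both cases $f_0^\star=0$, so the upper bound in (b) follows from Corollary~\ref{cor:cum}(b). In this proof constants may depend on $\sigma$. Write $g_0=-|\rho|^k$ with $k\in\{1,2\}$, and put $\varepsilon=T^{-1/(2k)}$, so that $T\varepsilon^k=\sqrt T$. Let $\psi$ be smooth, compactly supported and equal to $(1,0,\dots,0)$ on $\X$. Choose $B\ge1$ with $\Pr\{\sup_\X|h|\le B\}\ge1/2$.

Fix a path $h$ with $\sup_\X|h|\le B$, and let $h'=h+\varepsilon\psi$. Write $\rho_h(x)=\rho(x,h(x))$ and $v(x)=x^{(1)}(1-x^{(1)})$, so that $\rho_{h'}-\rho_h=\varepsilon v$. Since $|2x^{(1)}-1|=\sqrt{1-4v(x)}$,
\begin{align}\label{eq:alt}
v(x)\ge1/(8B)\quad\text{or}\quad|\rho_h(x)|\ge1/2\qquad\text{for every }x.
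\end{align}
Hence $|\rho_h|^k+|\rho_{h'}|^k\ge2c_1\varepsilon^k$ on $\X$ for a constant $c_1>0$. Let $\mathcal G$ be the event $\sum_t|\rho_h(x_t)|^k<c_1\sqrt T$. Outside $\mathcal G$ the regret under $h$ is at least $c_1\sqrt T$, and on $\mathcal G$ the regret under $h'$ is at least $c_1\sqrt T$.

We bound the Kullback--Leibler divergence between the observations at $x$ under $h$ and $h'$. In (a) it equals $\varepsilon^2/(2\sigma^2)$. In (b) we claim that it is at most
\begin{align}\label{eq:kl}
C\varepsilon^2\big(\rho_h(x)^2+\varepsilon^2\big).
\end{align}
For additive noise it equals $(\rho_h^2-\rho_{h'}^2)^2/(2\sigma^2)$, which satisfies \eqref{eq:kl}. The observation $g_0(x,y)$ is uninformative if $v(x)=0$. Otherwise it is equivalent to $|\theta+Z^{(1)}|$, where $\theta=\rho_h/(\sigma v)$ under $h$, and $\theta$ is replaced by $\theta'=\theta+\varepsilon/\sigma$ under $h'$. Its log-density at $z>0$ is $-\theta^2/2+\log\cosh(\theta z)$ plus a function of $z$. The function $t\mapsto\log\cosh\sqrt t$ has a bounded second derivative on $[0,\infty)$. So the second derivative of the log-density in the parameter $\theta^2$ is at most $Cz^4$ in absolute value. The score has mean zero, and thus the divergence is at most $C(\theta^2-\theta'^2)^2$ when $|\theta|\le1$. For all $\theta$ it is at most $\varepsilon^2/(2\sigma^2)$ by data processing. It is therefore at most $C\varepsilon^2(\min\{1,\theta^2\}+\varepsilon^2)$, and \eqref{eq:alt} gives \eqref{eq:kl}.

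Stop the experiment, before taking the observation, as soon as a query brings $\sum_t|\rho_h(x_t)|^k$ to at least $c_1\sqrt T$. The stopped record determines $\mathcal G$. By the chain rule, the divergence between its laws under $h$ and $h'$ is at most $CT\varepsilon^2\le C$ in (a), and at most $C\varepsilon^2(c_1\sqrt T+T\varepsilon^2)\le C$ in (b). Let $\pi(h)$ be the probability that $R_T^+\ge c_1\sqrt T$ when the black box is $h$. The Bretagnolle--Huber inequality \cite{LS20} gives $\pi(h)+\pi(h')\ge c_2>0$. Averaging over the prior yields $\E\pi(h)+\E\pi(h+\varepsilon\psi)\ge c_2/2$. Finally, $\psi$ belongs to the Cameron--Martin space of $h$, so the laws of $h$ and $h+\varepsilon\psi$ differ by at most $C\varepsilon$ in total variation. Hence $\E\pi(h)\ge c_2/5$ for large $T$. \hfill$\square$

\end{document}
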